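# Neural Network approximation power under domain decomposition: gluing two subdomains can raise the width to the power $d$

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to approximate the solution of a reaction–diffusion equation is to treat each subdomain separately and then join the pieces. If small two-layer networks are accurate on two overlapping parts of a convex domain, how large must a two-layer network be to be accurate on the whole domain?

This paper shows that joining can raise the width $n$ almost to $n^d$, where $d$ is the dimension. For every $d\ge2$, all $\epsilon,\eta>0$ and all large $n$, there is a smooth function from the cube to $[0,1]$ that $n$ neurons approximate within $\epsilon$ on each of two fixed overlapping boxes, while error $1/16$ on the cube requires more than $n^{d-\eta}$ neurons. The bound covers step and ReLU activations with unrestricted weights. On suitable convex bodies, local width $O(d/\epsilon)$ becomes global width exponential in $d$.

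The exponent $d-\eta$ also occurs for smooth steady states of the heterogeneous Fisher–KPP equation. A third layer removes the loss with five additional neurons.

## 1 Introduction

Reaction–diffusion equations describe populations that spread and grow, often in a medium whose properties change from place to place. It is natural to divide such a medium into subdomains, and several neural solvers assign a separate network to each one [2, 3].

Feng [1] uses subdomains to study approximation of the Fisher–KPP equation. Lemma 1 of that paper transfers continuity estimates from the subdomains to their union. Universal approximation then supplies a two-layer step network in one dimension and a three-layer ReLU network in two. The paper closes by asking whether less width or depth could suffice.

That lemma joins the hypotheses of an approximation theorem. We ask whether the approximations themselves can be joined: **if $n$ neurons suffice on each of two overlapping subdomains, how many suffice on the union, at the same depth?**

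The answer is $O(n)$ in one dimension. It is also $O(n)$ in every dimension if the local networks are exact. Once a local error is allowed, however small, the answer changes.

- On the cube, more than $n^{d-\eta}$ neurons can be necessary, even for constant accuracy (Theorem 1). For comparison, the hyperplanes of the two local networks cut the cube into only $O(n^d)$ cells.
- On convex bodies of large dimension, a width linear in $d$ can become exponential in $d$ (Theorem 2).
- The first loss occurs for Fisher–KPP steady states in media arbitrarily close to a fixed polynomial medium (Theorem 3).

These are lower bounds. We do not prove a matching upper bound for two-layer networks.

## 2 Related works

In 1993, Leshno et al. [4] proved universal approximation for nonpolynomial activations, so the issue here is purely one of size. In the same year, Braess and Pinkus [5] studied finite point configurations that obstruct interpolation by ridge functions with prescribed directions. Our test functional is an approximate obstruction of this kind, arranged to work against freely chosen directions.

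In 2003, Kainen, Kůrková and Vogt [6] proved a compactness theorem for step networks of fixed width. For ReLU networks, Dereich, Jentzen and Kassing [7] later worked with limits that jump across hyperplanes. The Jump Principle below is a version of these ideas. We also borrow two devices from additive combinatorics: progressions generated by powers of transcendental numbers, as in Konyagin and Łaba [8], and the amplification of projection estimates by taking products, familiar from the setting of Katz and Tao [9].

In 2016, Eldan and Shamir [10] separated two layers from three exponentially in the dimension. Safran, Reichman and Valiant [11] later obtained separations for the maximum function. These results do not address targets that small two-layer networks already approximate on every member of an overlapping cover.

The closest work is by E and Wojtowytsch [12, 13]. They exhibit a function on a U-shaped domain that is locally, but not globally, in the Barron space of two-layer networks. In their example a line meets the domain in two separate segments, and the function has a kink along only one of them. This cannot happen on a convex domain. We know of no earlier superlinear lower bound on the width needed to glue over an overlapping cover of a convex domain.

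## 3 Problem Setup

### 3.1 Domain decomposition

Let $\Omega\subset\mathbb R^d$ be a convex body, usually the cube $Q=[0,1]^d$. We always use the subdomains

$$U_1=\Omega\cap\{x_1\le 3/5\},\qquad U_2=\Omega\cap\{x_1\ge 2/5\},$$

and call $U_1\cap U_2$ the *overlap*. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,2/5]$ and $1$ on $[3/5,\infty)$.

### 3.2 Neural Network Approximation Tools

A two-layer network with $m$ neurons is a function

$$g(x)=c_0+\sum_{j=1}^m c_j\,\sigma_j(w_j\cdot x-b_j),$$

where each $\sigma_j$ is the step function $\mathbf 1_{[0,\infty)}$ or the ReLU $\sigma(t)=\max(t,0)$. Let $\mathcal N(f,X,\epsilon)$ be the least $m$ for which some such $g$ satisfies $\sup_X|f-g|\le\epsilon$.

The next two tools are proved in the Appendix. A *bump* is a continuous function on $\mathbb R$, supported on a compact interval, that rises monotonically from $0$ to $1$ and then falls monotonically to $0$.

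**Bump Approximation.** *For every integer $s\ge1$, a bump can be approximated uniformly within $1/s$ by a network with at most $2s+2$ neurons that vanishes outside the support of the bump. The neurons can be taken all of step type or all of ReLU type.*

Define the jump of a function in direction $\xi$, when the limit exists, by

$$[f]_\xi(x)=\lim_{t\downarrow0}\big(f(x+t\xi)-f(x-t\xi)\big).$$

**Jump Principle.** *Let $f_\nu:\Omega\to[0,1]$ converge pointwise to $f_0$ outside finitely many hyperplanes, and suppose $\mathcal N(f_\nu,\Omega,1/16)\le m$ for all $\nu$. Let $\Xi\subset\mathbb R^d$ be open and nonempty. Then there are $\xi\in\Xi$, a set $\mathcal H$ of at most $m$ hyperplanes, and affine functions $p_H$ such that*

$$J(x)=\sum_{H\in\mathcal H,\ H\ni x}p_H(x)\tag{1}$$

*satisfies, on the interior of $\Omega$,*

$$|J|\le2,\qquad |J-[f_0]_\xi|\le 1/8\ \text{ wherever }[f_0]_\xi\text{ exists}.\tag{2}$$

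The following elementary lemma records three cases in which gluing is cheap.

**Lemma 1.** *Suppose the interior of $\Omega$ meets both $\{x_1=2/5\}$ and $\{x_1=3/5\}$. Let $g_1,g_2$ be two-layer ReLU networks with $n$ neurons each, and let $|f-g_i|\le\epsilon$ on $U_i$. Then $f$ is approximated within $\epsilon$ on $\Omega$ by:*

1. *a two-layer network with $2n+2$ neurons, if $d=1$;*
2. *a two-layer network with $3n$ neurons, if $\epsilon=0$;*
3. *a three-layer network with $2n+5$ neurons, in all cases.*

**Proof of Lemma 1.** Put $h=g_2-g_1$.

(1) Choose $[a,b]$ in the overlap on which both networks are affine and $h$ does not change sign. Use $g_1$ to the left of $a$, use $g_2$ to the right of $b$, and interpolate linearly. The new segment lies between $g_1$ and $g_2$. Orient the neurons with kinks left of $a$ to vanish on their right, and those with kinks right of $b$ to vanish on their left. This uses at most $2n$ neurons. What remains has kinks only at $a$ and $b$, so it uses two more, up to an affine term. In this part only, we allow that affine term without charge; otherwise it costs one further neuron on $\Omega$.

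(2) Write $h$ on $\Omega$ as an affine function plus at most $2n$ ReLU terms with distinct hyperplanes meeting the interior of $\Omega$. Since $h=0$ on the overlap, a hyperplane meeting the interior of the overlap has coefficient zero. By convexity, every other hyperplane meets the interior of $\Omega$ on only one side of the overlap. Orient its neuron to vanish on the overlap. The affine part is then zero, the right-hand terms vanish on $U_1$, and the left-hand terms vanish on $U_2$. Add the right-hand terms to $g_1$.

(3) Put $M(x)=5(\sup_\Omega|h|)\,\sigma(3/5-x_1)$ and

$$g=\sigma(g_1)-\sigma(-g_1)+\sigma(h-M)-\sigma(-h-M).$$

Then $g=g_1$ for $x_1\le2/5$ and $g=g_2$ for $x_1\ge3/5$. On the overlap, $g$ lies between them. ∎

### 3.3 Reaction-Diffusion Equation

We consider steady states of the heterogeneous Fisher–KPP equation,

$$\nabla\cdot(D(x)\nabla u)+ru(1-u)=0\quad\text{in }Q.\tag{3}$$

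Fix $D_*>r>0$. A reference solution and its medium are

$$u_0=\frac{1+x_d}{3},\qquad D_0=D_*-\frac r3\int_0^{x_d}(1+s)(2-s)\,ds.\tag{4}$$

Here $D_0\ge D_*-3r/4>0$, and $u_0$ is a single ReLU neuron on $Q$.

### 3.4 Assumptions

- Errors are measured in the uniform norm, as in [1].
- Lower bounds allow arbitrary real weights and any mixture of the two activations.
- Dirichlet data in (3) may be any smooth data with values in $(0,1)$.

## 4 Theoretical Analysis of the cost of gluing

By (1), the jump that a limit of networks carries along a hyperplane is affine, so it cannot be switched off across the overlap. We build $A$ families of parallel hyperplanes, each carrying a jump $1/A$. All $A$ families meet at nearly $n^d$ points on either side of the overlap, but at most $2d$ meet at any point inside it. Cutting off the jumps in the overlap therefore causes a small local error. A global network must distinguish the meeting points on the right from those on the left, and we show that it must treat them essentially one at a time.

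Four lemmas provide the configuration. Fix $d\ge2$, $\eta\in(0,1)$ and an integer $A>2d$. We work in a coordinate $z\in\mathbb R^d$ and map to the cube later.

**Lemma 2.** *Let finitely many real numbers be algebraically independent over a field $\mathbb F\subset\mathbb R$. Let $\mathbb F'$ be obtained by adjoining $s$ real numbers to $\mathbb F$. After deleting at most $s$ of the original numbers, the rest are algebraically independent over $\mathbb F'$.*

**Proof of Lemma 2.** Call the original set $X$, and let $X'\subset X$ be a maximal subset that is algebraically independent over $\mathbb F'$. Then $|X|\le\operatorname{trdeg}(\mathbb F'(X)/\mathbb F)\le s+|X'|$. ∎

Choose $W_1,\dots,W_A\in\mathbb R^d$ whose $Ad$ coordinates are positive and algebraically independent over $\mathbb Q$. Any $d$ of these vectors are linearly independent.

**Lemma 3.** *There are a finite set $B\subset\mathbb R^d$, containing $0$ and the coordinate vectors, and a number $\Lambda\ge2$ such that*

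$$|W_i\cdot B|\le\Lambda\quad(1\le i\le A),\qquad |B|\ge\Lambda^{d-\eta/2}.$$

**Proof of Lemma 3.** Consider the polynomials in the $Ad$ coordinates with every exponent less than $R$ and every coefficient in $\{0,\dots,L-1\}$. Their values are distinct. Let $B$ consist of all $d$-tuples of these values, so that $|B|=L^{dR^{Ad}}$.

Each $W_i\cdot b$ is a polynomial with exponents at most $R$ and coefficients in $\{0,\dots,dL-1\}$. We may therefore take $\Lambda=(dL)^{(R+1)^{Ad}}$. As $R,L\to\infty$, the ratio $\log|B|/\log\Lambda$ tends to $d$. ∎

Choose a linear functional $\tau$ that is injective on $B$. Let $v_1,\dots,v_q$ be the distinct vectors

$$\frac{b-b'}{\tau(b-b')},\qquad b\ne b'\in B.$$

Thus $\tau(v_j)=1$ and $q\ge2$. Let $\mathbb F$ be the field generated by the coordinates of all the $W_i$ and $v_j$. It is countable, and $B\subset\mathbb F^d$.

Put $T=2^{q+6}$. For $k=0,1,2$ define

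$$G_k=\Big\{a\in\mathbb Z^q:\ \sum_j a_j=k,\quad 0\le a_j<T\text{ for }j\ge2\Big\}.$$

Each $G_k$ has $T^{q-1}$ elements, and their coordinates are at most $qT$ in absolute value. Choose $\omega_1,\dots,\omega_q$ algebraically independent over $\mathbb F$ with $|\omega_j-1|<1/(10q^2T)$, and set

$$\gamma(a)=\sum_j a_j\omega_jv_j,\qquad \Gamma=\gamma(G_0\cup G_1\cup G_2).$$

Then

$$\Big|\tau(\gamma(a))-\sum_j a_j\Big|<\frac1{10}\qquad\text{whenever }\max_j|a_j|\le qT.\tag{5}$$

So $\Gamma$ lies near the three levels $\tau=0,1,2$. The next lemma shows that few families meet between levels.

**Lemma 4.** *If $1/6\le\tau(z)\le5/6$, then $W_i\cdot z\in W_i\cdot\Gamma$ for at most $2d$ indices $i$.*

**Proof of Lemma 4.** Suppose $W_i\cdot z=W_i\cdot\gamma(a^i)$ for all $i$ in a set $I$ of size $2d+1$, where $a^i\in G_0\cup G_1\cup G_2$. Solving $d$ of these equations gives $z=\sum_j\omega_jz_j$ with $z_j\in\mathbb F^d$. The $\omega_j$ are linearly independent over $\mathbb F$, so

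$$W_i\cdot(z_j-a^i_jv_j)=0\qquad(i\in I,\ 1\le j\le q).\tag{6}$$

Fix $j$. Let $\mathbb F'$ be generated over $\mathbb Q$ by the $2d$ coordinates of $z_j$ and $v_j$. Apply Lemma 2 to the coordinates of the $W_i$, with base field $\mathbb Q$. At most $2d$ coordinates are deleted. Hence, for some $i\in I$, all coordinates of $W_i$ are algebraically independent over $\mathbb F'$. For this $i$, relation (6) forces $z_j=a^i_jv_j$.

Doing this for every $j$ gives $z=\gamma(a)$ for an integer vector with $\max_j|a_j|\le qT$. By (5), $\tau(z)$ is within $1/10$ of an integer, a contradiction. ∎

We now replace each point of $\Gamma$ by a tiny cluster. For an integer $N$, choose $\theta_1,\dots,\theta_N$ algebraically independent over $\mathbb F$. They can be arbitrarily small. Put

$$V=\theta_1B+\dots+\theta_NB.$$

**Lemma 5.** *We have $|V|=|B|^N$ and $|W_i\cdot V|\le\Lambda^N$. A hyperplane parallel to none of $v_1,\dots,v_q$ contains at most $|B|^d$ points of any translate of $V$.*

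**Proof of Lemma 5.** The first two claims follow from the independence of the $\theta_l$ and from Lemma 3.

Let $w$ be a normal to the hyperplane. By Lemma 2, there is a set $I$ of at most $d$ indices such that the $\theta_l$ with $l\notin I$ are algebraically independent over $\mathbb F(w)$. Suppose two tuples $(b_l),(b'_l)\in B^N$ give points of the translate on the hyperplane and agree on $I$. Then

$$\sum_{l\notin I}\theta_l\,w\cdot(b_l-b'_l)=0,$$

so every $w\cdot(b_l-b'_l)$ vanishes. Since $w\cdot v_j\neq0$ for all $j$, the tuples are equal. A point on the hyperplane is thus determined by its entries in $I$. ∎

### 4.1 Gluing of two-layer networks

#### 4.1.1 Gluing on the cube

**Theorem 1.** *Let $d\ge2$ and $\epsilon,\eta\in(0,1)$. For every sufficiently large $n$ there is a smooth $f:Q\to[0,1]$ with*

$$\mathcal N(f,U_1,\epsilon)=0,\qquad \mathcal N(f,U_2,\epsilon)\le n,\qquad \mathcal N(f,Q,1/16)>n^{d-\eta}.$$

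*The network on $U_2$ can be taken all of step type or all of ReLU type.*

**Proof of Theorem 1.** Take $A\ge(2d+1)/\epsilon$ in the construction above. The objects $B,\Lambda,q,T,\Gamma$ do not depend on $N$.

*Step 1: placing the configuration.* Choose affine coordinates $x=x(z)$ with

$$x_1=\frac{7+6\tau(z)}{20},$$

and scale the other coordinates so that $\Gamma$ lies in the interior of $Q$. Affine changes of variable preserve neuron counts, and we continue to write points as $z$. The overlap is $Q\cap\{1/6\le\tau\le5/6\}$.

By Lemma 4, the $(2d+1)$-th smallest of the distances $\operatorname{dist}(W_i\cdot z,W_i\cdot\Gamma)$ is positive on the overlap. It is continuous in $z$, so it exceeds $3\rho$ there for some $\rho>0$.

Choose the $\theta_l$ so small that $\Gamma+V$ lies in the interior of $Q$, and that $|W_i\cdot y|<\rho$ and $|\tau(y)|<1/15$ for all $y\in V$ and all $i$. By (5), the points of $\gamma(G_0)+V$ have $x_1<2/5$. Those of $\gamma(G_1\cup G_2)+V$ have $x_1>3/5$.

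*Step 2: the target and its local networks.* Put $Y_i=W_i\cdot(\Gamma+V)$, so that $|Y_i|\le3T^{q-1}\Lambda^N$. Choose $\kappa\in(0,\rho)$ less than half of every gap in every $Y_i$.

Let $\varphi_{i,0}$ be the indicator of $Y_i+[0,\kappa]$. For $0<\delta<\kappa/4$, let $\varphi_{i,\delta}$ be its convolution with a nonnegative mollifier supported in $[-\delta,\delta]$. This is a sum of $|Y_i|$ bumps with disjoint supports, all within $3\rho$ of $W_i\cdot\Gamma$. For $0\le\delta<\kappa/4$ define

$$h_\delta(z)=\frac1A\sum_{i=1}^A\varphi_{i,\delta}(W_i\cdot z),\qquad f_\delta=\chi(x_1)\,h_\delta.$$

Both functions take values in $[0,1]$, and $h_\delta\le2d/A$ on the overlap. Consequently,

$$|f_\delta|\le 2d/A\ \text{ on }U_1,\qquad |f_\delta-h_\delta|\le 2d/A\ \text{ on }U_2.$$

For $\delta>0$, Bump Approximation with $s=A$ approximates $h_\delta$ within $1/A$. The local error is therefore at most $\epsilon$, using the zero network on $U_1$ and at most $C\Lambda^N$ neurons on $U_2$. Here $C=3A(2A+2)T^{q-1}$ is independent of $N$ and $\delta$.

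*Step 3: a test functional.* Suppose $\mathcal N(f_\delta,Q,1/16)\le m$ for every $\delta\in(0,\kappa/4)$. Apply the Jump Principle along a sequence $\delta\to0$, with $\Xi=\{\xi:W_i\cdot\xi>0\text{ for all }i\}$. We obtain a function $J$ satisfying (1) and (2).

Every $\varphi_{i,0}(W_i\cdot z)$ jumps by $1$ at every point of $\Gamma+V$. So $[f_0]_\xi$ equals $0$ on $\gamma(G_0)+V$ and $1$ on the other two levels. For a function $F$ put

$$E_kF=\frac{1}{T^{q-1}|V|}\sum_{a\in G_k}\sum_{y\in V}F(\gamma(a)+y),\qquad \mathcal LF=-E_0F+2E_1F-E_2F.$$

Then $\mathcal L[f_0]_\xi=1$, and (2) gives

$$\mathcal LJ\ge1-4\cdot\tfrac18=\tfrac12.\tag{7}$$

Split $J=J_1+\dots+J_q+J_*$. The part $J_j$ collects the hyperplanes for which $j$ is the least index with $v_j$ parallel to the hyperplane. The part $J_*$ collects those parallel to no $v_j$.

*Step 4: hyperplanes parallel to some $v_j$ contribute little in total.* A hyperplane in $J_j$ either contains or misses any given line parallel to $v_j$. Hence $J_j$ is affine along each such line. We claim that

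$$|J_j|\le2^j\quad\text{on the interior of }Q.\tag{8}$$

If this holds for smaller indices, then $|J-J_1-\dots-J_{j-1}|\le2^j$. On a line parallel to $v_j$, this difference equals $J_j$ at all but finitely many points, because each remaining hyperplane outside $J_j$ meets the line once. Continuity of $J_j$ along the line proves (8).

Let $e_j$ be the $j$-th coordinate vector of $\mathbb Z^q$. For all but a fraction at most $2/T$ of the $a\in G_0$, we have $a+e_j\in G_1$ and $a+2e_j\in G_2$. The three points $\gamma(a+ke_j)+y$, for $k=0,1,2$, are equally spaced on a line parallel to $v_j$. Their contributions to $\mathcal LJ_j$ cancel. A fraction at most $2/T$ of each level is left unmatched, so

$$\sum_{j=1}^q|\mathcal LJ_j|\le\sum_{j=1}^q4\cdot\frac2T\cdot2^j\le\frac14.\tag{9}$$

This bound does not depend on $m$.

*Step 5: every other hyperplane contributes very little.* At a dense set of points of $H\in\mathcal H$ we have $J=p_H$. Thus $|p_H|\le2$ on the part of $H$ interior to $Q$. Lemma 5, applied to each translate $\gamma(a)+V$, gives

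$$|\mathcal LJ_*|\le 8m\,|B|^{d-N}.$$

Together with (7) and (9), this yields $m\ge|B|^{N-d}/32$. Hence some $\delta>0$ satisfies

$$\mathcal N(f_\delta,Q,1/16)\ge|B|^{N-d}/32.$$

Given a large $n$, take the largest $N$ with $C\Lambda^N\le n$. By Lemma 3, the last bound is at least

$$\frac{|B|^{-d}}{32}\Big(\frac{n}{C\Lambda}\Big)^{d-\eta/2},$$

which exceeds $n^{d-\eta}$ for large $n$. ∎

The loss can also be realized by one fixed function.

**Corollary 1.** *For $d\ge2$ there is a continuous $f$ on $Q$ such that, for every $K\ge1$,*

$$\limsup_{\epsilon\to0}\frac{\log\mathcal N(f,Q,K\epsilon)}{\log\big(2+\max_i\mathcal N(f,U_i,\epsilon)\big)}\ge d.$$

**Proof of Corollary 1.** Set $\alpha_1=1$, $\beta_j=\alpha_j/(100j)$ and $\alpha_{j+1}=\beta_j/2$. Then $\sum_{l>j}\alpha_l\le\beta_j$.

Choose $f_j$ successively from Theorem 1, with local error $1/(100j)$, with $\eta=1/(j+1)$, and with width $n_j\ge j$. By universal approximation [4], we may take $n_j$ so large that $n_j$ neurons approximate $\sum_{l<j}\alpha_lf_l$ within $\beta_j$ on $Q$.

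For $f=\sum_l\alpha_lf_l$ we have $\mathcal N(f,U_i,3\beta_j)\le2n_j$. A global network with $m$ neurons and error $3j\beta_j$ would give a network with $m+n_j$ neurons within $(3j+2)\beta_j/\alpha_j<1/16$ of $f_j$. So $m>n_j^{d-1/(j+1)}-n_j$. Take $\epsilon=3\beta_j$ and let $j\to\infty$. ∎

#### 4.1.2 Gluing in high dimension

Theorem 1 needs $n$ to be very large in terms of $d$. If we may choose the convex domain, the loss appears already at a width linear in $d$.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. For all large $d$ there are a convex body $\Omega\subset\mathbb R^d$ and a smooth $f:\Omega\to[0,1]$ with*

$$\mathcal N(f,U_1,\epsilon)=0,\qquad\mathcal N(f,U_2,\epsilon)\le12d/\epsilon,\qquad\mathcal N(f,\Omega,1/16)\ge e^{cd}.$$

**Proof of Theorem 2.** Put $s=\lceil4/\epsilon\rceil$ and $A=\lfloor(d-1)/s\rfloor$. Form $A$ disjoint groups of $s$ indices from $\{2,\dots,d\}$, and consider the sets containing one index from each group. Let $\mathcal S$ be a maximal family of such sets with pairwise intersections of size at most $2A/s$.

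By the Chernoff bound, a random such set meets a fixed one in more than $2A/s$ indices with probability at most $e^{-A/(3s)}$. Maximality gives $|\mathcal S|\ge e^{A/(3s)}$.

*The domain.* For $S\in\mathcal S$ and $k\in\{0,1,2\}$, let $P_{S,k}$ have first coordinate $(7+6k)/20$, coordinates $0$ on $S$, and all other coordinates $1$. Given a labelling $\lambda:\mathcal S\to\{0,1,2\}$, take the convex hull of the points $P_{S,\lambda(S)}$.

Every point of the hull has at most $A$ zero coordinates. A point with $2/5\le x_1\le3/5$ involves at least two different sets $S$, so it has at most $2A/s$. Let $\Omega$ be the closed $\rho$-neighbourhood of the hull. By compactness, for small $\rho<1/10$ the same two bounds hold on $\Omega$ for the number of indices $i\ge2$ with $|x_i|\le2\rho$.

*The target.* Let $\varphi_0=\mathbf 1_{[0,\rho]}$, let $\varphi_\delta$ be its mollification for $0<\delta<\rho/4$, and put

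$$h_\delta=\frac1A\sum_{i\ge2}\varphi_\delta(x_i),\qquad f_\delta=\chi(x_1)h_\delta.$$

Then $0\le h_\delta\le1$ on $\Omega$, and $h_\delta\le2/s$ on the overlap. At most $A$ bumps are active at any point, so $(2s+2)d\le12d/\epsilon$ neurons approximate $h_\delta$ within $1/s$. This proves the local bounds.

*The lower bound.* Suppose $\mathcal N(f_\delta,\Omega,1/16)\le m$ for every $\lambda$ and every $\delta>0$. For each $\lambda$, apply the Jump Principle with $\Xi=(0,\infty)^d$.

Let $F_S=\{x:x_i=0\text{ for }i\in S\}$. Approach $P_{S,\lambda(S)}$ within $F_S$, avoiding the hyperplanes of $\mathcal H$ that do not contain $F_S$. By (2), the inequality

$$\Big|\sum_{H\supset F_S}p_H(P_{S,k})-\mathbf 1_{\{k\ge1\}}\Big|\le\frac18\tag{10}$$

holds for $k=\lambda(S)$. The sum is affine in $k$, whereas $(0,1,1)$ has second difference $-1$. So (10) holds for at most two values of $k$ for each $S$. A given pattern of true and false inequalities (10), over all pairs $(S,k)$, therefore serves at most $2^{|\mathcal S|}$ labellings.

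It remains to count patterns. A hyperplane contains $F_S$ exactly when it passes through $0$ and its normal is supported in $S$. There are thus at most $2^{dm}$ possibilities for the containments. Once these are fixed, (10) consists of $6|\mathcal S|$ affine inequalities in the $m(d+1)$ coefficients of the $p_H$. By the standard count of faces of a hyperplane arrangement, $L$ affine functions on $\mathbb R^M$ have at most $\sum_{i\le M}2^i\binom Li\le(2L+1)^M$ sign vectors. Hence

$$3^{|\mathcal S|}\le2^{|\mathcal S|}\,2^{dm}\,(13|\mathcal S|)^{m(d+1)}.$$

Since $|\mathcal S|\le2^d$, we obtain $m\ge c_0|\mathcal S|/d^2$ for an absolute constant $c_0>0$. Some $\lambda$ and $\delta$ therefore require at least $c_0e^{A/(3s)}/d^2$ neurons. For large $d$ this exceeds $e^{cd}$ with $c=1/(4s^2)$. ∎

### 4.2 Gluing for the Fisher–KPP Equation

Solving (3) in a smooth medium does not prevent the loss.

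**Theorem 3.** *Let $d\ge2$, $K\ge1$, $\eta\in(0,1)$, $\zeta>0$ and $k\in\mathbb N$. For every sufficiently large $n$ there are a smooth positive $D$ with $\|D-D_0\|_{C^k(Q)}<\zeta$, a smooth solution $u:Q\to(0,1)$ of (3), and $\epsilon>0$ such that:*

1. *two-layer ReLU networks with $n$ neurons approximate $u$ within $\epsilon$ on $U_1$ and on $U_2$;*
2. *a three-layer ReLU network with $2n+5$ neurons approximates $u$ within $\epsilon$ on $Q$;*
3. *every two-layer network within $K\epsilon$ of $u$ on $Q$ has more than $n^{d-\eta}$ neurons.*

**Proof of Theorem 3.** Take $f$ from Theorem 1 with parameters $1/(16K)$, $\eta/2$ and $n-1$. Its formula is smooth on $\mathbb R^d$, and we cut it off away from $Q$ so that it has compact support. Put

$$u=u_0+tf,\qquad\epsilon=\frac{t}{16K}.$$

For small $|t|$ we have $\partial_du\ge1/6$ everywhere and $0<u<1$ on $Q$.

Regard (3) as a linear first-order equation for $D$, with $D=D_*$ on $\{x_d=0\}$. Writing $x=(x',x_d)$, its characteristic equations are

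$$\frac{dx'}{dx_d}=\frac{\nabla_{x'}u}{\partial_du},\qquad\frac{dD}{dx_d}=-\frac{D\,\Delta u+ru(1-u)}{\partial_du}.$$

The first has a smooth, compactly supported right-hand side, so it defines a global flow of diffeomorphisms. The second is linear. We obtain a solution $D$ that is jointly smooth in $(t,x)$ and equals $D_0$ at $t=0$. For small $t>0$ it is positive on $Q$ and within $\zeta$ of $D_0$ in $C^k(Q)$.

Since $u_0$ costs one neuron, part 1 holds. Lemma 1 then gives part 2. If $g$ has $m$ neurons and $|g-u|\le K\epsilon$ on $Q$, then $(g-u_0)/t$ has $m+1$ neurons and is within $1/16$ of $f$. Thus $m+1>(n-1)^{d-\eta/2}$, which proves part 3 for large $n$. ∎

## 5 Conclusions

Efficient approximation by two-layer networks cannot be verified one subdomain at a time when $d\ge2$. Even for two overlapping boxes, joining the approximations can nearly square the width in the plane and nearly cube it in space. Allowing the error to grow by any fixed factor does not help, while a third layer joins the same networks with no loss of accuracy.

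Three questions remain open:

1. Do $n^{d+o(1)}$ neurons always suffice on the cube, if the error may grow by a constant factor?
2. How large is the loss when the Lipschitz constant of the target is polynomial in $n$? Our proof gives no bound on the smoothing scale $\delta$. For the same reason, the accuracy $\epsilon$ in Theorem 3 may be extremely small in terms of $n$.
3. Does the exponential loss of Theorem 2 occur on the cube or the ball?

## References

[1] Feng, Haotian. "Neural Network approximation power on homogeneous and heterogeneous reaction-diffusion equations." arXiv:2510.14094 (2025).

[2] Jagtap, Ameya D., and George Em Karniadakis. "Extended physics-informed neural networks (XPINNs)." Communications in Computational Physics 28 (2020).

[3] Moseley, Ben, Andrew Markham, and Tarje Nissen-Meyer. "Finite basis physics-informed neural networks (FBPINNs)." Advances in Computational Mathematics 49 (2023).

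[4] Leshno, Moshe, Vladimir Ya. Lin, Allan Pinkus, and Shimon Schocken. "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function." Neural Networks 6 (1993).

[5] Braess, Dietrich, and Allan Pinkus. "Interpolation by ridge functions." Journal of Approximation Theory 73 (1993).

[6] Kainen, Paul C., Věra Kůrková, and Andrew Vogt. "Best approximation by linear combinations of characteristic functions of half-spaces." Journal of Approximation Theory 122 (2003).

[7] Dereich, Steffen, Arnulf Jentzen, and Sebastian Kassing. "On the existence of minimizers in shallow residual ReLU neural network optimization landscapes." SIAM Journal on Numerical Analysis 62 (2024).

[8] Konyagin, Sergei, and Izabella Łaba. "Distance sets of well-distributed planar sets for polygonal norms." Israel Journal of Mathematics 152 (2006).

[9] Katz, Nets H., and Terence Tao. "Bounds on arithmetic projections, and applications to the Kakeya conjecture." Mathematical Research Letters 6 (1999).

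[10] Eldan, Ronen, and Ohad Shamir. "The power of depth for feedforward neural networks." Conference on Learning Theory (2016).

[11] Safran, Itay, Daniel Reichman, and Paul Valiant. "How many neurons does it take to approximate the maximum?" arXiv:2307.09212 (2023).

[12] E, Weinan, and Stephan Wojtowytsch. "Representation formulas and pointwise properties for Barron functions." arXiv:2006.05982 (2020).

[13] E, Weinan, and Stephan Wojtowytsch. "Some observations on high-dimensional partial differential equations with Barron data." arXiv:2012.01484 (2020).

## Appendix

### A Proof of Bump Approximation

Let $\varphi$ be a bump. The function $s^{-1}\sum_{l=1}^s\mathbf 1_{\{\varphi\ge l/s\}}$ is within $1/s$ of $\varphi$. Each superlevel set is a closed interval, and its indicator is a sum of two step neurons minus $1$.

For ReLU, choose a point at each height $0,1/s,\dots,1$ on both monotone sides, using the endpoints of the support for height $0$. Interpolate linearly and extend by zero. Monotonicity bounds the error by $1/s$. The interpolant vanishes far to the left and has at most $2s+2$ kinks, so it is a sum of that many ReLU neurons. ∎

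### B Proof of the Jump Principle

Choose networks $g_\nu$ with at most $m$ neurons and $|g_\nu-f_\nu|\le1/16$. For either activation, we can write on $\Omega$

$$g_\nu=p_0^\nu+\sum_{j=1}^mp_j^\nu\,\mathbf 1_{\{w_j^\nu\cdot x\ge b_j^\nu\}},$$

with $p_j^\nu$ affine and $|w_j^\nu|=1$. Since $\Omega$ is bounded, the $b_j^\nu$ may be taken bounded. Pass to a subsequence along which every $(w_j^\nu,b_j^\nu)$ converges. Let $\mathcal H$ be the set of distinct limiting hyperplanes that meet the interior of $\Omega$. They cut that interior into finitely many open convex cells.

Choose $\xi\in\Xi$ parallel to no member of $\mathcal H$ and to none of the exceptional hyperplanes in the hypothesis. Let $H^+$ be the side of $H$ into which $\xi$ points.

For a cell $C$, let $p_C^\nu$ be the sum of $p_0^\nu$ and those $p_j^\nu$ whose limiting half-space contains $C$. On any compact subset of $C$, we have $g_\nu=p_C^\nu$ for large $\nu$. These affine functions are therefore eventually bounded on a fixed ball. Along a further subsequence, $p_C^\nu\to p_C$ for every cell.

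Suppose $C$ and $C'$ share a facet in $H$, with $C'\subset H^+$. Then $p_{C'}^\nu-p_C^\nu$ is a signed sum of the $p_j^\nu$ whose hyperplanes converge to $H$. This sum depends on $H$ but not on the facet. So its limit $p_H=p_{C'}-p_C$ depends only on $H$, even though the individual $p_j^\nu$ may diverge.

By convexity, any two cells are joined by a chain of shared facets. The cellwise limit of the $g_\nu$ is therefore

$$g=p_0+\sum_{H\in\mathcal H}p_H\mathbf 1_{H^+}$$

for some affine $p_0$. Outside finitely many hyperplanes, it satisfies $|g-f_0|\le1/16$ and $-1/16\le g\le17/16$.

For every interior point $x$, the points $x\pm t\xi$ avoid these hyperplanes when $t>0$ is small. The jump $[g]_\xi(x)$ is exactly the sum (1), and the two bounds in (2) follow. ∎
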